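# Perpetual Recoding in Fuzzy ART: Unstable Categories on Random Analog Inputs for Every Positive Choice Parameter and Vigilance Above 1/M

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fuzzy ART is regarded as stable because its weights converge on every input sequence. We show that the categorization defined by those weights can nevertheless fail to converge. Consider the complement-coded algorithm in dimension $M\ge2$, with any choice parameter $\alpha>0$, vigilance $1/M<\rho<1$, fast commitment, and fast or slow recoding. Let the inputs be independent, with a common density bounded above and below on the unit cube. Then, with probability one, an open set of inputs changes category infinitely often. Either new categories are created forever, or all categories in use grow to exactly the same size, which is where the choice among overlapping categories is discontinuous. At high vigilance the density need only be bounded above and below on some open cube. With probability tending to one, a fixed fraction of all inputs then cycles between old categories. The almost sure theorem also holds for the choice-by-difference rule. In contrast, with $\alpha=0$ and fast learning, every presented input changes category only finitely often, on any sequence.

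**Keywords**—Adaptive resonance theory, Fuzzy ART, Stability, Recoding, Choice parameter, Online clustering.

## 1. INTRODUCTION: STABLE WEIGHTS AND STABLE CODES

Adaptive Resonance Theory (ART) grew out of a negative result. Grossberg (1976) showed that a competitive learning network can keep changing the category to which it assigns a given pattern. ART 1 (Carpenter & Grossberg, 1987) removed this defect for binary patterns. Fuzzy ART (Carpenter, Grossberg, & Rosen, 1991) was designed to remove it for analog patterns. Its categories are boxes that can only grow, so all of its weights converge.

Two kinds of stability are involved. The *weights* are stable if they converge. The *code* is stable if the category assigned to a fixed input is eventually constant. The code is what a user, or a later stage of a network, receives.

With fast learning on a finite list, the weights change only finitely often, and both properties hold. This is the setting of the one-pass result of Carpenter et al. (1991) and of the later analyses of Huang, Georgiopoulos, and Heileman (1995) and Georgiopoulos, Dagher, Heileman, and Bebis (1999).

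For an unending stream, the usual definition of stability asks that prototypes not cycle and that finitely many clusters form (Moore, 1989; Brito da Silva, Elnabarawy, & Wunsch, 2019). Carpenter et al. (1991, Section 7) contrast Fuzzy ART with algorithms whose category boundaries cycle. We know of no earlier result that decides whether its own code settles on such a stream.

We prove that it does not, even in a stationary environment. Let $M\ge2$, $\alpha>0$ and $1/M<\rho<1$, and let the inputs be independent with a common density bounded above and below on the cube. Then almost surely an open set of inputs is recoded infinitely often (Theorem 2). This set contains a positive fraction of the training inputs themselves. The conclusion holds whether or not categories proliferate, so it also applies to runs that meet the usual definition of stability.

## 2. HOW CONVERGENT WEIGHTS CAN FAIL TO FIX A CODE

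When $\alpha>0$, a box wins the points that it shares with larger boxes. It also wins a thin layer of their territory just outside its own faces. This geometry is known from Georgiopoulos, Fernlund, Bebis, and Heileman (1996) and Anagnostopoulos and Georgiopoulos (2002).

Our starting point is its long-run effect. A box keeps growing as long as it borders the territory of larger ones, so the sizes converge to a tie. Inside an overlap, the code then depends on the sign of a difference that tends to zero.

That sign could still be eventually constant. The limiting boxes could also touch without overlapping. Most of the proof goes into excluding these two possibilities.

Section 3 restates the algorithm geometrically. Section 4 proves that sizes equalize, and Section 5 proves perpetual recoding. Section 6 shows that at high vigilance the effect is local and involves a fixed fraction of the inputs. Section 7 compares other choice rules and states what remains open.

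## 3. SUMMARY OF THE ALGORITHM IN GEOMETRIC FORM

**Inputs and weights:** An input $a\in[0,1]^M$ is presented as $I=(a,a^c)$, where $a_i^c=1-a_i$. Norms and distances are $\ell_1$, and $\wedge$ is the componentwise minimum. A committed category has weight $w_j=(u_j,v_j^c)$ and box $R_j=[u_j,v_j]$. Write $r_j=|v_j-u_j|$ for its *size* and $d_j(a)$ for the distance from $a$ to $R_j$. Then

$$|w_j|=M-r_j,\qquad |I\wedge w_j|=M-r_j-d_j(a).\tag{1}$$

**Parameters:** Until Section 7, $\alpha>0$, $0<\beta\le1$ and $0\le\rho<1$.

**Choice and search:** Among the nodes that pass the vigilance test $|I\wedge w_j|\ge\rho M$, the search selects the one with the largest value of

$$T_j=\frac{|I\wedge w_j|}{\alpha+|w_j|}.\tag{2}$$

Ties go to the smallest index. An uncommitted node, with all weights equal to 1 and the next unused index, is always available. The *code* of $a$ at time $n$ is the category that would be selected for $a$ after the inputs $a_1,\dots,a_n$. It is 0 if the uncommitted node would be selected.

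**Learning:** A newly committed category has the box $\{a\}$. A committed winner $J$ replaces $w_J$ by $\beta(I\wedge w_J)+(1-\beta)w_J$. Each face of $R_J$ beyond which $a$ lies moves the fraction $\beta$ of the way to $a$, and $r_J$ increases by $\beta d_J(a)$. For any fixed $x$, the quantity $r_j+d_j(x)$ is the size of the smallest box containing $R_j$ and $x$, so it never decreases.

**Effective size:** By eqn (1), $T_j=(M-E_j)/(\alpha+M-E_j)$, where $E_j=E(r_j,d_j(a))$ and

$$E(r,d)=r+d\,\frac{\alpha+M-r}{\alpha+d}.\tag{3}$$

The search therefore prefers small $E_j$. Put $L=(\alpha+M)/\alpha$. For $r,d\ge0$ with $r+d\le M$,

$$r+d\le E\le r+Ld,\qquad \frac1L\le\frac{\partial E}{\partial d}\le L,\qquad \Big|\frac{\partial E}{\partial r}\Big|\le L.\tag{4}$$

The uncommitted node competes with effective size $E_u=M^2/(\alpha+M)$. Put $s=\min\{M(1-\rho),E_u\}$.

**Height:** Define

$$H(a)=\min_j\,[r_j+Ld_j(a)],\qquad F(a)=\min_j\,[r_j+d_j(a)].\tag{5}$$

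Then $F\le H$, the function $H$ is $L$-Lipschitz, and $\min H=\min_j r_j$. Two rules govern the dynamics.

- **(R1)** If $H(a)\le s$, a committed category $J$ is chosen, and $E_J\le H(a)$.
- **(R2)** Whenever a committed category $J$ is chosen, $r_J+d_J(a)\le s$ and
$$r_J+d_J(a)\le H(a)\le r_J+Ld_J(a).$$

For (R1), a category attaining $H(a)$ has $r_j+d_j\le E_j\le H(a)\le s$. It thus passes the vigilance test and precedes the uncommitted node.

For (R2), a committed winner passes the test and has $r_J+d_J\le E_J\le E_u$, so $r_J+d_J\le s$. The bound by $H(a)$ follows from this if $H(a)>s$, and from (R1) otherwise. The last inequality is eqn (5).

In particular, sizes never exceed $s$, and an input inside a box never commits a new category.

**Shells:** For every box $R_j$ and $0\le y<y'$,

$$\operatorname{vol}\{a\in[0,1]^M:\ y<d_j(a)\le y'\}\le2M(y'-y).\tag{6}$$

Indeed, each such point lies beyond one of the $2M$ faces. Beyond that face, $d_j$ increases at unit rate along the normal direction.

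## 4. NEW CATEGORIES AND EQUAL SIZES

The input sequence in this section is arbitrary.

**A new category recodes a fixed neighborhood:** Suppose that $a_n$ commits a new category. By (R1), every older category has $r_j+d_j(a_n)>s/L$. Let $|a-a_n|\le s/(L(L+1))$. Then every older category has $r_j+d_j(a)>s/(L+1)$, while the new one makes $H(a)\le s/(L+1)$. By (R1) and (R2), the code of $a$ is now the new category.

If this happens infinitely often, the inputs that commit categories have an accumulation point. Every point of a fixed ball around it receives infinitely many different codes.

**Finitely many categories reach one size:** Suppose instead that finitely many categories are committed. Their boxes converge to boxes $R_j^\infty$ of sizes $r_j^\infty$, and $H$ converges uniformly to a continuous function $H^\infty$. Total growth is bounded, so the distance from an input to its winner tends to zero.

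Let $\Lambda$ be the set of subsequential limits of the inputs. If a subsequence of inputs coded by $j$ converges to $a$, then (R2) gives $a\in R_j^\infty$ and $H^\infty(a)=r_j^\infty$. Every point of $\Lambda$ arises in this way, and so does every category that is chosen infinitely often. Hence $H^\infty$ takes finitely many values on $\Lambda$. If $\Lambda$ is connected, it takes only one.

**THEOREM 1 (Equal Sizes):** *Let $\alpha>0$, $0<\beta\le1$ and $0\le\rho<1$, and let the input sequence be arbitrary.*

*(i) If infinitely many categories are committed, every point of some nonempty open set receives infinitely many different codes.*

*(ii) If finitely many are committed and $\Lambda$ is connected, all categories that are chosen infinitely often have the same limiting size $r^*$. Their limiting boxes cover $\Lambda$, and $H^\infty=r^*$ on $\Lambda$.*

## 5. PERPETUAL RECODING ON RANDOM INPUTS

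Let $M\ge2$, and let the inputs be independent with a common density $f$ satisfying $0<f_0\le f\le f_1$ on the cube. Write $\mathbb P_n$ and $\mathbb E_n$ for probability and expectation given the first $n$ inputs. We use Lévy's zero–one law: if an event $A$ is determined by the input sequence, then $\mathbb P_n(A)\to1$ almost surely on $A$ (Williams, 1991).

By Theorem 1(i), we need only consider runs with finitely many categories. Call a box a *slab* if at least $M-1$ of its sides have length 1. We assume that no limiting box is a slab. This is automatic when $\rho>1/M$, since then $s<M-1$.

We shall define a level $\theta_n$ and show two incompatible things about a run with a stable code. Its level can make only small jumps, and its level cannot make only small jumps.

**Cells:** Almost surely $\Lambda$ is the whole cube, so $H$ converges uniformly to the constant $r^*$. Moreover $r^*>0$, because finitely many boxes of that size cover the cube.

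A category with limiting size above $r^*$ eventually has $r_j>\max H$. From then on it is never chosen and affects neither $H$ nor $F$. We disregard these categories. Indices now refer to the $N$ categories with limiting size $r^*$. Each of them has learned at least two inputs. Almost surely distinct inputs differ in every coordinate, so every limiting box has positive side lengths.

The hyperplanes through the faces of the limiting boxes divide the cube into open boxes, called *cells*. Two cells are *adjacent* if they share an $(M-1)$-dimensional face. Category $j$ *covers* a cell $Q$ if $Q\subset R_j^\infty$. Two facts will be needed.

- **(C1)** The cells not covered by $j$ are connected under adjacency, and no single category covers all of them.
- **(C2)** If $i$ and $j$ do not cover the same cells, then $i$ covers a cell that $j$ does not.

Fact (C2) holds because the limiting sizes are equal. For (C1), call the set of all cells with a given interval in one coordinate a *layer*. The cells missed by $j$ form a union of layers. Since $R_j^\infty$ is not a slab, these layers belong to at least two coordinates. Each layer is connected, and layers in different coordinates meet, so the union is connected. A box covering layers in two coordinates would be the whole cube, which is a slab.

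Inside each open interval of the subdivision of each axis, choose a nondegenerate closed interval with rational endpoints. Their products give a *core* inside each cell. The *center* of a cell will mean the center of its core.

For adjacent cells, the *edge* is the segment joining their centers, and the *corridor* is the convex hull of their cores. Let $\mathcal G$ be the union of the edges.

**Regular states:** For all large $n$ the following hold.

- **(G1)** The list of categories is final, the disregarded ones have $r_j>\max H$, and $R_j$ contains the core of every cell that $j$ covers.
- **(G2)** We have $r_j+d_j(a)>H(a)$ on the core of any cell that $j$ does not cover. The same holds on the corridor of two adjacent cells if $j$ covers neither.
- **(G3)** Let $Q,Q'$ be adjacent. If $i$ covers $Q$ but not $Q'$, and $j$ covers $Q'$ but not $Q$, then $R_i$ ends no later than $R_j$ begins in the direction from $Q$ to $Q'$.

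Property (G2) holds because the sets in question are at positive distance from $R_j^\infty$, while $r_j$ and $H$ tend to $r^*$. Property (G3) holds because the two limiting boxes end and begin at the same hyperplane.

By (G1), (G2), (R1) and (R2), all points of a core have the same code. It is the category of smallest current size covering the cell, with ties resolved by index. We claim that for some cell this code changes infinitely often. If not, then for all large $n$:

- **(G4)** The code on the core of each cell $Q$ is a fixed category $k(Q)$, its *owner*.

Consider the following data: the list of categories, those disregarded, the cores, the covering relation, the owners, and a time $n_0$. They take only countably many values. Fix one value, and call a state *regular* if it satisfies (G1)–(G4) for these data. Regularity depends only on the current state, and committing a new category destroys it.

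Let $\Omega$ be the event that the run is as described above with these data, and that every state from time $n_0$ on is regular. It suffices to derive a contradiction from $\mathbb P(\Omega)>0$. Below, $c$ and $K$ denote positive constants depending only on the fixed data, the parameters, $f_0$ and $f_1$. Their values may change from line to line.

**Basic estimates:** At time $n$, define

$$\theta_n=\max_{\mathcal G}F,\qquad \eta_n=\theta_n-\min_jr_j,\qquad D_n=\max_a\min_Q d_{k(Q)}(a).\tag{7}$$

The *level* $\theta_n$ is nondecreasing, and $D_n$ is nonincreasing. In a regular state, $F=H=r_{k(Q)}$ at the center of $Q$. Owners therefore have size at most $\theta_n$, and

$$H\le\theta_n+LD_n\quad\text{everywhere}.\tag{8}$$

On $\Omega$, every point $a$ lies in the limiting box of an owner $k$, so that $r_k+d_k(a)\le r^*$ at all times. Hence

$$\theta_n\uparrow r^*,\qquad D_n\le r^*-\min_jr_j\qquad\text{on }\Omega.\tag{9}$$

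Let $\ell_n=d_J(a_{n+1})$ if the next input selects a committed category $J$, and let $\ell_n=\min_jd_j(a_{n+1})$ otherwise. The state changes exactly when $\ell_n>0$. Put $p_n=\mathbb P_n(\ell_n>0)$.

By eqn (6), $\mathbb P_n(0<\ell_n\le y)\le Ky$. With (R2) and eqn (8), this gives, in regular states,

$$\ell_n\le\eta_n+LD_n,\qquad p_n\le K(\eta_n+D_n),\qquad p_n^2\le K\,\mathbb E_n\ell_n.\tag{10}$$

For the last bound, choose $y$ so that $Ky=p_n/2$.

If the states at times $n$ and $n+1$ are both regular, then

$$p_{n+1}\le p_n+K\ell_n.\tag{11}$$

To see this, note that, up to a null set, an input $a$ leaves the state unchanged exactly when the following holds: some $R_k$ contains $a$, and $r_k<E_i$ for every $i$ with $d_i(a)>0$. One step changes sizes and effective sizes by at most $K\ell_n$. So the condition can be lost only at points where $d_i(a)>0$ and $0<E_i-r_k\le K\ell_n$ for some $i,k$. By eqns (4) and (6), these points have probability at most $K\ell_n$.

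**Growth along a path:** The next lemma lets us enlarge boxes along a chosen route.

**LEMMA 1:** *In a regular state, let $\Gamma$ be a path in $\mathcal G$ from the center of $Q$ to a point $x$. Suppose that $F(x)\ge h$ and $r_{k(Q)}\le h-\delta$, where $\delta>0$. Then there is a set of inputs of probability at least $c\delta$ with these properties. Each lies in the corridor of an edge and projects to a point of $\Gamma$ on that edge. Each either commits a new category or is learned by a category $J$ with $d_J\ge c\delta$ and $r_J+d_J<h$.*

*Proof.* The interval $(h-\delta,h)$ contains an interval $Z$ of length $\delta/(3N+3)$ whose distance from all $N$ sizes is at least $\delta/(3N+3)$. Along $\Gamma$, the Lipschitz function $H$ passes from at most $h-\delta$ to at least $h$. So $H\in Z$ on a part of $\Gamma$ of length at least $c\delta$.

Take the corridor points that project to this part. They have probability at least $c\delta$. By (G1), projection does not alter the distance to a category covering either of the two cells. By (G2), no other category attains $H$ there. Thus $H(a)\in Z$ for each of these inputs. For a committed winner, (R2) gives $r_J+d_J\le H(a)<h$ and $Ld_J\ge H(a)-r_J\ge\delta/(3N+3)$. ∎

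Apply the lemma to a cell covered by a smallest category and a point where $\theta_n$ is attained. This gives

$$\eta_n\le Kp_n.\tag{12}$$

The lemma can also be iterated, because $F(x)$ never decreases. To *raise $Q$ along $\Gamma$ with target $h$ and tolerance $\delta$* means to present such inputs until $r_{k(Q)}>h-\delta$ or the state becomes irregular.

Each step lowers $\sum_j(h-r_j)^+$ by at least $c\delta$, so the procedure takes at most $K(h-\min_jr_j)/\delta$ steps. It raises no size to $h$ or beyond. If the state is still regular at the end, every category covering $Q$ has size above $h-\delta$.

**A large jump of the level endangers the code:**

**LEMMA 2:** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Suppose that the states at times $n$ and $n+1$ are regular and that*
$$\delta:=\theta_{n+1}-\theta_n>\varepsilon(p_n+\ell_n).$$
*Then, with $\mathbb P_{n+1}$-probability at least $c_\varepsilon$, some later state is irregular.*

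*Proof.* Work in the state at time $n+1$. Put $h=\theta_{n+1}$, and choose $x\in\mathcal G$ with $F(x)=h$.

We first show that any category $j$ with $r_j<h$ can be avoided. The point $x$ lies on an edge. Category $j$ does not cover both of its cells, since otherwise $F(x)\le r_j$. Move from $x$ to the center of one that $j$ does not cover. Either $j$ covers neither cell, or $d_j$ is nondecreasing along this move and so $r_j+d_j\ge h$. By (C1), we can continue through cells missed by $j$ to any such cell.

By (G2) and Lemma 1, $j$ learns no input when a cell is raised along this path with target $h$. We say that the path *avoids* $j$.

Let $b$ be the category that has just learned. By (C1), there are adjacent cells $Q,Q'$ with different owners, neither covered by $b$. Let $e$ be their edge. By (G2), the last step did not change $F$ on $e$. Hence

$$\lambda:=\max_eF\le h-\delta.$$

We now prescribe inputs that force an irregular state, stopping as soon as one occurs. All tolerances are $\delta/8$.

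*Case 1: some category $j$ covers both $Q$ and $Q'$, and $r_j\le\lambda$.* The two owners cannot both cover both cells, since the same one would then own both. Say that $i=k(Q)$ does not cover $Q'$. By (C2), $i$ covers a cell $Q_0$ that $j$ does not.

Raise $Q_0$ with target $h$ along a path to $x$ that avoids $j$. Then $r_i>h-\delta/8>r_j$. Since $j$ covers $Q$, this violates (G4).

*Case 2: every category covering both cells has size above $\lambda$.* On $e$ we then have $F=\min(F_1,F_2)$. Here $F_1$ is the minimum of $r_j+d_j$ over categories covering $Q$ but not $Q'$, and $F_2$ is defined symmetrically.

From $Q$ to $Q'$, the function $F_1$ is nondecreasing and $F_2$ is nonincreasing. By (G2), $F_1<F_2$ at the first endpoint and $F_1>F_2$ at the second. So they agree at some $y\in e$, and their common value is $\lambda$. Choose $i$ covering only $Q$ and $j$ covering only $Q'$, among these two cells, with

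$$r_i+d_i(y)=r_j+d_j(y)=\lambda.$$

Raise $Q$ and then $Q'$ along $e$ toward $y$, with target $\lambda$. Afterwards $r_i$ and $r_j$ lie in $(\lambda-\delta/8,\lambda]$. An input in this corridor can move only the face of $R_i$ that points toward $Q'$, and only the face of $R_j$ that points toward $Q$. Thus $r_i+d_i(y)$ remains equal to $\lambda$ until $R_i$ contains $y$, and likewise for $j$. It follows that $d_i(y),d_j(y)<\delta/8$, so the two faces are less than $\delta/4$ apart.

Next raise $Q'$ with target $h$. Use the path that crosses $e$ to $Q$ and then continues to $x$ while avoiding $j$. The size $r_j$ increases by more than $7\delta/8$. All of this growth comes from the corridor of $e$, so the face of $R_j$ advances by the same amount. It passes the face of $R_i$, which violates (G3).

It remains to bound the probability of these prescriptions. By eqn (12) and the hypothesis,

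$$h-\min_jr_j\le\eta_n+\delta\le K_\varepsilon\delta.$$

So at most $K_\varepsilon$ inputs are prescribed, and the total growth is at most $K_\varepsilon\delta$. By eqn (11), the probability that an input changes the state stays below $K_\varepsilon\delta$ throughout. Each prescribed set has probability at least $c\delta$. The next input that changes the state therefore lies in that set with probability at least $c/K_\varepsilon$. Multiplying at most $K_\varepsilon$ such factors proves the lemma. ∎

By Lemma 2 and Lévy's law, for each $\varepsilon>0$, almost surely on $\Omega$,

$$\theta_{n+1}-\theta_n\le\varepsilon(p_n+\ell_n)\quad\text{for all large }n.\tag{13}$$

**Small jumps force a nearly complete cover:** Fix a small $\varepsilon$. The constants below do not depend on it. Choose $n_1\ge n_0$ so that the part $\Omega'$ of $\Omega$ on which eqn (13) holds for all $n\ge n_1$ has positive probability.

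Let $\zeta$ be the first time from $n_1$ on at which the state is irregular, or at which a step begun at or after $n_1$ has violated eqn (13). Then $\zeta=\infty$ on $\Omega'$. For $n_1\le n<\zeta$, put

$$G=\sup_{n\le t<\zeta}(\theta_t-\theta_n),\qquad S=\sum_{n\le t<\zeta}\ell_t.$$

By (R2) and eqn (8), no category chosen in these steps grows beyond $\theta_n+G+LD_n$. Only the last step can commit a category, and it then has $\ell_t\le D_n$. Hence $S\le K(\eta_n+D_n+G)$.

The level moves only when $\ell_t>0$. Eqns (13) and (10) therefore give

$$\mathbb E_nG\le\varepsilon\,\mathbb E_n\sum_{n\le t<\zeta}(p_t^2+\ell_t)\le K\varepsilon\,\mathbb E_nS\le K\varepsilon(\eta_n+D_n+\mathbb E_nG).$$

Since $G$ is bounded, $\mathbb E_nG\le(\eta_n+D_n)/8$ when $\varepsilon$ is small.

On $\Omega'$, eqn (9) gives $G=r^*-\theta_n\ge D_n-\eta_n$. Whenever $\mathbb P_n(\Omega')\ge1/2$, it follows that $(D_n-\eta_n)/2\le(\eta_n+D_n)/8$. By Lévy's law, almost surely on $\Omega'$,

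$$D_n\le2\eta_n\quad\text{for all large }n.\tag{14}$$

**The boundary of the cube gives a contradiction:** For $n_2\ge n_1$, let $\tau$ be the first time $t\ge n_2$ at which $t\ge\zeta$ or $D_t>2\eta_t$. By eqn (14), we can choose $n_2$ with $\mathbb P(\tau=\infty)>0$. Put

$$V_t=\sum_j(\theta_t-r_j)^+,\qquad\text{so that}\qquad\eta_t\le V_t\le N\eta_t.$$

Let $m_t$ be the smallest first coordinate among $a_1,\dots,a_t$. Almost surely $m_t>0$ and $m_t\to0$. Every box is at distance at least $m_t$ from the origin. So for $n_2\le t<\tau$, eqn (10) yields

$$m_t\le D_t\le2V_t,\qquad p_t\le KV_t,\qquad \ell_t\le KV_t.$$

If $t+1<\tau$, then eqn (13) gives $V_{t+1}\le(1+K\varepsilon)V_t$. Apply Lemma 1 with $h=\theta_t$ and $\delta=\eta_t$. For small $\varepsilon$, it supplies corridor inputs of probability at least $cV_t$ after which either $t+1=\tau$ or $V_{t+1}\le(1-c)V_t$.

Fix $n$ with $n_2\le n<\tau$, and suppose that $m=m_n$ is small. Let $B$ be the event that the next $T$ inputs all have first coordinate at least $m$. Given $B$, these inputs are independent and $m_t$ stays equal to $m$. For small $m$, the conditioning does not lower the probability of a corridor set, and it at most doubles any probability.

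Define $Y_t=1/V_t\le2/m$ for $t<\tau$, and $Y_\tau=4/m$. Given $B$, at each of these steps before $\tau$:

- with probability at least $cV_t$, $Y$ increases by at least $c/V_t$;
- with probability at most $KV_t$, $Y$ decreases, and then by at most $K\varepsilon/V_t$.

For small $\varepsilon$, the expected increment is thus at least a constant $c_1>0$. Summing the increments gives

$$c_1\,\mathbb E_n[\min(T,\tau-n)\mid B]\le4/m.$$

Take $T=\lceil8/(c_1m)\rceil$. Then $\mathbb P_n(\tau<\infty\mid B)\ge1/2$. Also $\mathbb P_n(B)\ge(1-f_1m)^T\ge c$.

Hence, almost surely, $\mathbb P_n(\tau=\infty)\le1-c/2$ for all large $n$. By Lévy's law, $\mathbb P(\tau=\infty)=0$. This contradiction shows that the code of some core changes infinitely often. Together with Theorem 1(i), it proves the main result.

**THEOREM 2 (Perpetual Recoding):** *Let $M\ge2$, $\alpha>0$, $0<\beta\le1$ and $1/M<\rho<1$. Let the inputs be independent, with a common density bounded above and below by positive constants on $[0,1]^M$.*

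*Almost surely there is a nonempty open set $U$ such that the code of every point of $U$ changes infinitely often. If finitely many categories are committed, $U$ can be chosen so that all of it passes from one fixed category to another infinitely often.*

*For $0\le\rho\le1/M$, the same conclusion holds almost surely outside the event that finitely many categories are committed and some limiting box is a slab.*

The set $U$ contains a box with rational corners. By the strong law of large numbers, applied to all such boxes, a positive fraction of the training inputs are recoded infinitely often.

## 6. CYCLING AT HIGH VIGILANCE

Theorem 2 gives no lower bound on the measure of $U$, and its proof uses the boundary of the cube. At high vigilance, a local mechanism produces cycling between old categories on a fixed fraction of the inputs.

Let $M\ge2$, and let the inputs be independent with common law $\mu$. Assume only that $\mu$ has a density between two positive constants on some open cube. Take $\rho$ so close to 1 that $s=M(1-\rho)\le M/4$.

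Measure lengths in units of $s$, so that (R1) and (R2) hold with $s=1$. Constants now depend on $M,\alpha,\beta$ and $\mu$, but not on $\rho$.

**The pattern:** Place the origin at the center of a *window* $[-5,5]^M$ inside the given cube, and put $b=1/M$. The pattern consists of the following boxes, each of size 1.

- The *background* consists of the cubes of side $b$, with centers in $0.9b(\mathbb Z+\frac12)^M$, that meet $[-3,3]^M$. The $2^M$ cubes containing the origin are called *central*.
- The *twins* $A$ and $B$ are centered at the origin. Their half-sides are $(0.4,0.6,0.5,\dots,0.5)b$ and $(0.6,0.4,0.5,\dots,0.5)b$.

List these boxes as $P_1,\dots,P_q$, starting with the central cube of the positive orthant, then $A$, then $B$.

Each contains a *seed* at distance at least $b/10$ from its own boundary and from all earlier boxes. For $A$, take $-(0.3,\dots,0.3)b$. For $B$, take $-(0.5,0.3,\dots,0.3)b$. For a central cube, take its point with all coordinates $\pm0.75b$. For any other cube, take its center.

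**Building the pattern:** Put $\gamma=b/(1000(q+1))$ and $\kappa=\gamma/(8L)$. Shrink $P_l$ about its center to a box $P_l'$ of size $1-l\gamma$. We successively build categories inside the $P_l'$, with sizes at least $1-l\gamma-\gamma/4$.

An input within $b/20$ of the $l$-th seed commits a new category, because no earlier box can satisfy (R2). Suppose that its size $r$ is still below $1-l\gamma-\gamma/4$. The distances from its box to two opposite corners of $P_l'$ sum to more than $\gamma/4$, so one of them exceeds $\kappa$. Hence a subset of $P_l'$ of volume at least $c$ lies at distance between $\kappa/2$ and $\kappa$ from the box.

On this subset,

$$H\le r+L\kappa\le1-l\gamma+\gamma/8,$$

which is below 1 and below all earlier sizes. The new category therefore wins and grows by at least $\beta\kappa/2$. A bounded number of inputs completes the pattern.

A category committed outside the window cannot win any of these inputs, since its first input is more than 1 away. For the same reason, inputs outside the window cannot alter the pattern.

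So, with probability at least $c$, the first inputs that fall in the window build the pattern. This event depends only on the subsequence of inputs falling in that window. The events for disjoint windows are therefore independent.

Once built, each box has size at least $1-b/1000$. Its faces remain within $b/1000$ of those of $P_l$, and it cannot win an input more than $b/1000$ away. The background covers $[-3,3]^M$, so no further category is committed there. Consequently only pattern boxes can win inputs in $[-1,1]^M$.

**The twins overtake each other:** Let $h$ be the largest current size of a central cube. Initially $h$ exceeds the sizes of both twins.

Any input that a twin can learn lies in a central cube, so (R1) gives $E\le h$ for that twin. Since $s\le M/4$, eqn (3) gives $E\ge r+(1+c)d$. Thus a learning step leaves at least a fixed fraction of that twin's deficit $h-r$. In particular, both twins always remain smaller than $h$. By eqn (6), their sizes are almost surely never equal.

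Suppose that $r_A<r_B$; the other case is symmetric. The probability that $B$ grows at the next step is at most $Ks^M(h-r_B)$.

Let $S$ be a currently largest central cube. Call an input *useful* if it meets three conditions:

- it lies in the orthant of $S$;
- $|a_i|\in[0.2b,0.3b]$ for $i\ne2$;
- it lies beyond $A$ in coordinate 2, at distance between $(h-r_A)/(4L)$ and $(h-r_A)/(2L)$.

Only $A$ and $S$ are close enough to win such an input. Since $H(a)<h$, the winner is $A$. Useful inputs have probability at least $cs^M(h-r_A)$, and each multiplies $h-r_A$ by at most $\sigma=1-\beta/(4L)$.

Call a *round* the period until the larger twin grows or is overtaken. During the round, the ratio

$$\psi=\frac{h-r_B}{h-r_A}<1$$

is nondecreasing, whatever happens to the background. A useful input multiplies it by at least $1/\sigma$, and $A$ overtakes $B$ when $\psi$ exceeds 1.

While $\psi\in(\sigma^{k+1},\sigma^k]$, the probability that $B$ grows is at most $K\sigma^k$ times the probability of a useful input. So $\psi$ leaves this interval before $B$ grows with probability at least $1/(1+K\sigma^k)$. Each round therefore ends in an overtaking with conditional probability at least

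$$\prod_{k\ge0}(1+K\sigma^k)^{-1}>0.$$

During round $k$, the deficit of the larger twin is at least $c^k$. That twin therefore grows with probability at least $s^Mc^{k+1}$ at each step, by the same count of useful inputs. Markov's inequality and the Borel–Cantelli lemma show that, almost surely, round $k$ lasts at most $K^k$ steps for all large $k$. By the strong law for bounded martingale differences, there are at least $c\log n$ overtakings by time $n$, for all large $n$.

For a central cube $S$, let $U_S$ be the part of its orthant where $0.2b<|a_i|<0.3b$ for all $i$. Only $A$, $B$ and $S$ compete there, and all three contain $U_S$. At each overtaking, the set $U_S$ of the currently largest central cube passes from one twin to the other. There are $2^M$ such sets, each of probability at least $cs^M$.

Finally, the given cube contains at least $cs^{-M}$ disjoint windows. By Chernoff's bound, a fixed fraction of them build the pattern, except with probability at most $\exp(-cs^{-M})$.

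**THEOREM 3 (Cycling at High Vigilance):** *Let $M\ge2$, $\alpha>0$ and $0<\beta\le1$. Let the inputs be independent with a common law $\mu$ that has a density bounded above and below by positive constants on some open cube. There are $c>0$ and $\rho_0<1$ such that, for $\rho_0<\rho<1$, the following hold with probability at least $1-\exp(-c(1-\rho)^{-M})$.*

*(i) There is an open set of $\mu$-measure at least $c$, each point of which returns infinitely often to each of two different categories.*

*(ii) For all large $n$, the inputs whose code has changed at least $c\log n$ times by time $n$ have $\mu$-measure at least $c$.*

## 7. STABILITY OF RELATED ALGORITHMS

In Moore's (1989) Cluster Euclidean algorithm, category boundaries can cycle because the prototypes do. Prototypes also fail to converge in the exemplar model with decaying memory of Goodman and Tupper (2017).

For a nearest-prototype rule, convergence of finitely many prototypes to distinct points would fix the code off finitely many hyperplanes. Fuzzy ART differs in that a tie in size affects the whole overlap of two boxes, and Theorem 1 shows that learning produces such ties.

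**Other choice functions:** Sections 4 and 5 used eqn (2) only through eqn (4) and the positivity of $E_u$. These conditions have a simple meaning:

- among boxes containing the input, the smaller is preferred;
- learning an input never weakens a category's response to it;
- the response is Lipschitz and falls at a definite rate with distance.

The choice-by-difference function $|I\wedge w_j|+(1-\alpha)(M-|w_j|)$ of Carpenter and Gjaja (1994), with $0<\alpha<1$, is an example. It has $E=r+d/\alpha$ and $E_u=M(1-\alpha)/\alpha$.

**Zero choice parameter:** Let $\alpha=0$, $\beta=1$ and $\rho>0$ in eqn (2). Then $T_j=1$ exactly when $R_j$ contains the input, and every such category passes the vigilance test. A presented input stays inside some box forever. Its code is the least index of a box containing it, and this index cannot increase.

**THEOREM 4 (Choice Rules):** *(i) Theorems 1 and 2 hold for every choice function that is a strictly decreasing function of some $E$ satisfying eqn (4) for some $L$, with the uncommitted node given a fixed effective size $E_u>0$.*

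*(ii) With eqn (2), $\alpha=0$, $\beta=1$ and $0<\rho<1$, every presented input changes code only finitely often, on any input sequence.*

Thus, for fast learning with $M$, $\rho>1/M$ and the inputs as in Theorem 2, the training inputs all eventually keep their codes if and only if $\alpha=0$. Setting $\alpha=0$ gives up the preference for a specific category over a general one that contains the same input.

**Scope:** These results do not contradict the Stable Category Learning Theorem of Carpenter et al. (1991), which concerns the growth of boxes and learning in the conservative limit. That limit, $\alpha\to0^+$, is a discontinuous rule and is not covered here.

We have also not settled the case $M=1$, or the case of slabs when $\rho\le1/M$. The constants in Theorem 3 may be very small, and we do not estimate how soon recoding begins for small $\alpha$.
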